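# Long-Memory Magnetic Self-Play: Achieving an Õ(1/T²) Last-Iterate Rate for Populations of Transitive Raters

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play alignment is motivated by raters who are individually consistent but disagree with one another. Its convergence theory, however, treats their pooled preferences as an arbitrary zero-sum game, where the best exploitability after $T$ rounds is about $T^{-3/2}$. We show that populations are strictly easier. We consider finitely many responses and unrestricted policies, and each round reveals the exact win rate of every response against one chosen policy. If at most a fraction $\zeta$ of the raters violate strong stochastic transitivity, the optimal worst-case exploitability is
$$T^{-2}+\zeta\,T^{-3/2},$$
up to logarithmic factors in $T$ and the number of responses. The case $\zeta=0$ contains every mixture of rankings and every mixture of Bradley–Terry models. The upper bound is attained by the last iterate of a magnetic method, tuned to the target accuracy, whose magnet remembers earlier policies with power-law weights. For $\zeta=0$, the method converges linearly to the $\alpha$-regularized equilibrium on a time scale of $\tilde O(\sqrt{\kappa/\alpha})$ rounds. Here $\kappa\ge1$ is a known bound on that equilibrium's KL divergence from the reference, and there is no other dependence on the number of responses. The lower bound holds for all randomized algorithms.

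## 1 Introduction

Human raters disagree, so their pooled preferences can contain cycles that no reward function represents. Nash learning responds by seeking a policy that no competitor beats more than half of the time (Munos et al., 2023; Swamy et al., 2024). Magnetic Preference Optimization (MPO) of Wang et al. (2025) adds the requirement that the answer be one final policy rather than a mixture of checkpoints. Evaluating responses against a new opponent is expensive, which makes the number of self-play rounds a central cost.

For arbitrary preferences this cost is well understood. Magnetic Mirror Descent (MMD), the inner solver of MPO, reaches exploitability $\varepsilon$ in $\tilde O(\varepsilon^{-2})$ rounds when its regularization is tuned (Sokota et al., 2023). Regularized extragradient methods need $\tilde O(\varepsilon^{-1})$ rounds (Cen et al., 2021; Zhou et al., 2025). Karmarkar et al. (2026) reached $\tilde O(\varepsilon^{-2/3})$ for matrix games, matching the deterministic lower bound of Kornowski and Shamir (2025).

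None of these bounds uses the origin of the cycles. The origin might seem irrelevant, since transitive raters can produce any pattern of majority preferences (McGarvey, 1953). They cannot produce any pattern of *margins*, however, and we show that this restriction changes the optimal exponent.

| Preferences | Method | Rounds, up to logarithms |
|---|---|---|
| Arbitrary | MMD | $\varepsilon^{-2}$ |
| Arbitrary | Regularized extragradient | $\varepsilon^{-1}$ |
| Arbitrary | Karmarkar et al. (2026) | $\varepsilon^{-2/3}$ |
| Transitive raters | Theorems 3.3 and 4.1 | $\varepsilon^{-1/2}$, optimal |
| A fraction $\zeta$ of arbitrary raters | Theorems 3.3 and 4.1 | $\varepsilon^{-1/2}+(\zeta/\varepsilon)^{2/3}$, optimal |

Our starting point is that, under any one weighting of the responses, a population's preference matrix has few large singular values. A learner can identify those directions and then take long steps. The obstacle is that the relevant weighting is the current policy, which keeps changing. We introduce a magnet that keeps all iterates below a single measure of small total mass, and a secant update whose progress survives as that measure grows. All results assume exact win rates and unrestricted policies on a finite response set. They count rounds, and do not bound the computation between rounds.

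## 2 Preliminaries

We fix one prompt, since unrestricted policies decouple across prompts. Let $\mathcal Y$ be a set of $n$ responses, $\Delta$ the set of policies on it, and $\rho\in\Delta$ a reference policy with full support. Put $L=\max\{1,\ln(1/\min_y\rho(y))\}$. Products, quotients, powers and maxima of vectors are coordinatewise.

### 2.1 Preference Games and Self-Play Rounds

A preference model satisfies $\mathcal P(y\succ y')+\mathcal P(y'\succ y)=1$. Its *margin matrix* $A(y,y')=\mathcal P(y\succ y')-\frac12$ is skew-symmetric with entries in $[-\frac12,\frac12]$. The exploitability of a policy is
$$\operatorname{Gap}(\pi)=\max_{\mu\in\Delta}\mu^\top A\pi=\max_{\mu\in\Delta}\mathcal P(\mu\succ\pi)-\tfrac12,$$
which is half the duality gap of $(\pi,\pi)$. The Nash equilibria (NE) are the policies with zero gap. They form a nonempty compact convex set, and $\pi^*$ denotes the unique NE minimizing $\mathrm{KL}(\cdot\|\rho)$.

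In one **round**, the learner chooses a policy $p$ and receives $Ap$, the centered win rates of all responses against $p$. This is the feedback that one exact MMD step uses. The learner has no other access to $A$.

### 2.2 Magnetic Mirror Descent

For $\alpha>0$, the KL-regularized game has a unique equilibrium (Munos et al., 2023), characterized by
$$\pi_\alpha\propto\rho\,\exp(A\pi_\alpha/\alpha).$$
The MMD step from a full-support policy $m$, with payoff vector $g$ and stepsize $\eta$, is
$$\operatorname{Step}_\eta(m,g)=\arg\max_{\mu\in\Delta}\big\{\eta\langle g,\mu\rangle-\eta\alpha\,\mathrm{KL}(\mu\|\rho)-\mathrm{KL}(\mu\|m)\big\}\ \propto\ \big(m\,\rho^{\eta\alpha}e^{\eta g}\big)^{1/(1+\eta\alpha)}.\tag{1}$$

### 2.3 Populations of Raters

**Definition 2.1.** A *rater* is a matrix $Q\in[0,1]^{\mathcal Y\times\mathcal Y}$ with $Q(y,y')+Q(y',y)=1$. It is *transitive* if $\mathcal Y$ has an ordering along which every column $Q(\cdot,y')$ is nondecreasing. For $\zeta\in[0,1]$, the class $\mathcal A_\zeta$ consists of the margin matrices of
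$$\mathcal P=(1-\zeta)\,\mathbb E[Q]+\zeta\,Q',$$
where $Q$ is a random transitive rater and $Q'$ is any rater.

This notion is strong stochastic transitivity. It covers rankings with or without ties, and Bradley–Terry and Thurstone models with arbitrary rewards. Each rater may have a different ordering, and the number of raters is unrestricted. The class $\mathcal A_1$ contains all margin matrices.

## 3 Long-Memory Magnetic Self-Play

We first isolate the property of populations that permits acceleration. We then build the algorithm and state its guarantees. Proofs are in Appendix B.

### 3.1 The Spectrum of a Population

Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros, and define
$$\varphi_A(k)=\max_{w\in\Delta}\ \sum_{j=1}^k\sigma_j\big(\operatorname{diag}(w)^{1/2}A\operatorname{diag}(w)^{1/2}\big).$$

**Lemma 3.1.** If $A\in\mathcal A_\zeta$, then $\varphi_A(k)\le1+\ln k+\frac\zeta2\sqrt k$ for every $k\ge1$.

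For $\zeta=0$, removing $T$ directions therefore leaves a matrix of norm $\tilde O(1/T)$. This suggests that $T$ rounds suffice for $T$ steps of size about $T$, and hence for a gap of about $T^{-2}$. But the directions depend on $w$, and one such step can change a probability by a huge factor. *How can the learner avoid starting over whenever the policy moves?*

### 3.2 Convergence to the Regularized Equilibrium

The algorithm takes $\alpha>0$, a bound $\kappa\ge1$, and a memory length $M\ge4$. Set
$$B=\sum_{j=1}^M\frac1j,\qquad\lambda=\frac{2B}{\alpha M},\qquad r=\frac{4B\kappa}M.$$
Here $\lambda$ is the largest stepsize and $r$ is a trust radius.

**The magnet.** Put $\pi_t=\rho$ for $t\le0$. Iteration $t$ starts from
$$m_t\propto\prod_{j=1}^M\pi_{t-j}^{a_j},\qquad a_j=\frac1{j(j+1)}\ \ (j<M),\qquad a_M=\frac1M.\tag{2}$$
These weights satisfy $\sum_ja_j=1$ and $\sum_jja_j=B$. They penalize movement on every time scale up to $M$. As a result, the pointwise maximum of all the magnets has total mass $O(\kappa\ln^2M)$ (Lemma B.4).

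**Split policies.** Write $m=m_t$. The algorithm maintains a capacity vector $w\ge2m$, and trusts what it has learned about a response $y$ only for probability mass up to $w(y)$. For a pair of vectors $x=(x^0,x^1)$, write $\bar x=x^0+x^1$. The split policies are
$$X=\{x:\ 0\le x^0\le w,\ \ x^1\ge0,\ \ \bar x\in\Delta\},$$
and $x^1$ is called the overflow. Let $x_m=(m,0)$. With $f_y(z)=z\ln(z/m(y))-z+m(y)$, the cost of a split policy is
$$F(x)=\sum_y\Big[f_y(x^0(y))+f_y\big(w(y)+x^1(y)\big)-f_y(w(y))\Big].\tag{3}$$

**The learned game.** The algorithm also maintains a matrix $C$, initially zero, for which $AC$ is known. For pairs $u,v$, define
$$Su=C(u^0/w),\qquad Ru=\bar u-Su,\qquad\hat A(u,v)=\bar u^\top A\bar v-(Ru)^\top A(Rv).\tag{4}$$
The form $\hat A$ is skew-symmetric. It can be evaluated without further rounds, because
$$\hat A(u,v)=\bar u^\top ASv-\bar v^\top ASu-(Su)^\top ASv.$$
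The *trial* $x(\eta)$ is the equilibrium of the learned game: the point $x\in X$ that maximizes over $x'\in X$ the function
$$\hat\Phi_x(x')=\eta\big[\langle Am,\bar x'\rangle+\hat A(x',x-x_m)\big]-\eta\alpha\,\mathrm{KL}(\bar x'\|\rho)-F(x').\tag{5}$$

The algorithm queries the trial policy $p=\bar x$ and computes the true step $q=\operatorname{Step}_\eta(m,Ap)$. If the trial was accurate, $q$ becomes the next iterate. Otherwise the trial is rejected and $C$ receives a rank-two correction. Algorithm 1 in Appendix A gives the full procedure.

**Theorem 3.2.** Let $A$ be a margin matrix, $\alpha>0$, and $\kappa\ge\max\{1,\mathrm{KL}(\pi_\alpha\|\rho)\}$. Suppose that the integer $M\ge4$ satisfies
$$\alpha M^2\ge25000\,\kappa B^2\,\varphi_A(\lceil BM\rceil).\tag{6}$$
Then, for every $t\ge1$, Algorithm 1 produces $\pi_t$ within $2t+2BM$ rounds, and
$$\mathrm{KL}(\pi_\alpha\|\pi_t)\le\kappa\,e^{-t/M}.$$
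If $A\in\mathcal A_\zeta$ and $\alpha\le\frac12$, then (6) holds for a value of $M$ depending only on $\alpha,\kappa,\zeta$, with
$$M=O\Big(\sqrt{\kappa/\alpha}\,\ln^{3/2}(\kappa/\alpha)+(\zeta\kappa/\alpha)^{2/3}\ln^{5/3}(\kappa/\alpha)\Big).\tag{7}$$

For transitive raters and bounded $\kappa$, the time scale is about $\alpha^{-1/2}$. The corresponding guarantees are $\alpha^{-2}$ for MMD and $\alpha^{-1}$ for extragradient methods. By (1) and (2), $\ln(\pi_t/\rho)$ is a constant plus a nonnegative combination of observed win-rate vectors. Each iterate is thus the KL-regularized optimum of a single reward.

### 3.3 Convergence in the Original Game

**Theorem 3.3.** Let $A\in\mathcal A_\zeta$, with $\zeta$ known.

**(a)** Given $\varepsilon\in(0,\frac12]$ and $\kappa\ge\max\{1,\mathrm{KL}(\pi^*\|\rho)\}$, run Algorithm 1 with $\alpha=\varepsilon/(2\kappa)$ and $M$ as in (7) for $t=\lceil M\ln(2\kappa/\varepsilon^2)\rceil$ iterations. This takes
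$$O\Big(\frac{\kappa}{\sqrt\varepsilon}\ln^{5/2}\frac\kappa\varepsilon+\Big(\frac{\zeta\kappa^2}\varepsilon\Big)^{2/3}\ln^{8/3}\frac\kappa\varepsilon\Big)$$
rounds. The last iterate satisfies $\mathcal P(\mu\succ\pi_t)\le\frac12+\varepsilon$ for every $\mu$ with $\mathrm{KL}(\mu\|\rho)\le\kappa$. The choice $\kappa=L$ is always valid and gives $\operatorname{Gap}(\pi_t)\le\varepsilon$.

**(b)** Repeat (a) with $\kappa=L$ and $\varepsilon=\frac12,\frac14,\dots$, and retain the last iterate of the latest completed run (initially $\rho$). After $T$ rounds, this policy has gap
$$\tilde O\big(L^2(T^{-2}+\zeta T^{-3/2})\big),$$
where $\tilde O$ hides powers of $\ln(2LT)$. It converges to $\pi^*$ as $T\to\infty$.

The theorem requires neither uniqueness nor full support of the NE, and it involves no condition number.

## 4 Lower Bounds

Both terms of the rate are necessary, whatever memory, computation or randomness the learner uses.

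**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $T\ge2$, $n\ge104(T+1)$ and $\zeta\in[0,1]$. For every randomized algorithm that outputs a policy $\pi$ after at most $T$ rounds, there is an $A\in\mathcal A_\zeta$ on $n$ responses such that, with probability at least $2/3$,
$$\operatorname{Gap}(\pi)\ge c\Big(\frac1{T^2}+\frac{\zeta}{T^{3/2}\sqrt{\ln T}}\Big).$$
For $\zeta=0$, the population can be taken to be a mixture of strict rankings.

With a uniform reference we have $L=\ln n$, so Theorems 3.3 and 4.1 match up to logarithms. The lower bound applies to any output policy, so mixing checkpoints cannot improve the exponents.

The exponent of $\alpha$ in Theorem 3.2 is also optimal for $\zeta=0$. With a uniform reference, $\mathrm{KL}(\pi_\alpha\|\pi)\le\alpha^2$ implies $\operatorname{Gap}(\pi)\le\alpha(1+\ln n)$, by (8) below and Pinsker's inequality. Reaching this accuracy therefore takes $\tilde\Omega(\alpha^{-1/2})$ rounds, even when $\kappa=O(\ln(1/\alpha))$.

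## 5 Related Work

**Self-play alignment.** MPO (Wang et al., 2025) and COMAL (Liu et al., 2024) approach the unregularized NE by repeatedly replacing the reference policy. Chen et al. (2025) prove instance-dependent linear convergence for optimistic multiplicative weights when a full-support NE exists. That method has no uniform last-iterate rate (Cai et al., 2024). Gölz et al. (2025) use populations of Bradley–Terry raters to study the welfare of the NE, whereas we study the cost of finding it.

**Query complexity of matrix games.** The closest work is that of Karmarkar et al. (2025, 2026). We take two ideas from it. One is that a failed step should improve a model of the matrix. The other is that regularizing toward past iterates on several time scales controls the changing local geometry. Our case $\zeta=1$ recovers their exponent $2/3$. The exponent $1/2$ calls for steps of size about $T$ instead of $\sqrt T$, and the overflow construction and Lemma B.5 are what make those steps possible here.

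Our acceptance test follows Solodov and Svaiter (2000), and the correction of $C$ is a damped, weighted form of the update of Broyden (1965). Jiang and Mokhtari (2024) also combine learned curvature with proximal extragradient steps. Lemma B.4 uses dyadic chaining in the style of Rademacher and Menshov.

**Spectra and lower bounds.** Chatterjee (2015) and Shah et al. (2016) used low-rank approximation of a transitive comparison matrix for estimation. Lemma 3.1 is a weighted version in a form that survives mixing. The $\tilde\Omega(\varepsilon^{-2/3})$ bound of Kornowski and Shamir (2025) concerns deterministic algorithms and arbitrary games. Our randomized bound builds on the Gaussian conditioning technique of Braverman et al. (2020).

## 6 Conclusion

With exact win rates, cycles caused by disagreement among transitive raters are easier to resolve than arbitrary cycles. Up to logarithms, the optimal rate is $T^{-2}$ instead of $T^{-3/2}$, and a single final policy attains it.

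The result concerns rounds only. During training, the algorithm stores $O(M\ln M)$ vectors and solves its learned games exactly, and we have not optimized its constants. Sampled feedback, restricted policy classes and the optimal dependence on $\kappa$ remain open.

## Appendix A: Pseudocode

**Algorithm 1 (Long-Memory Magnetic Self-Play).** The inputs are $\rho,\alpha,\kappa,M$. Initialize $w=2\rho$, $C=0$, and $\pi_t=\rho$ for $t\le0$. For $t=1,2,\dots$:

1. Compute $m=m_t$ by (2), query $Am$, and set $w\leftarrow\max(w,2m)$.
2. If $F(x(\lambda))\le r$, take $\eta=\lambda$. Otherwise take $\eta\in(0,\lambda)$ with $F(x(\eta))=r$. Put $x=x(\eta)$, $p=\bar x$ and $\delta=F(x)$.
3. Query $Ap$, and compute
$$q=\operatorname{Step}_\eta(m,Ap),\qquad\gamma=(1+\eta\alpha)\,\mathrm{KL}(p\|q)+\delta-\mathrm{KL}(p\|m).$$
4. If $\gamma\le\delta/2$, **accept**: set $\pi_t=q$ and end the iteration.
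5. Otherwise **reject**. Query $Aq$, let $x_q=(\min(q,w),(q-w)_+)$, and put
$$u=\frac{\sqrt\delta}{8\gamma}(x_q-x_m),\qquad v=\frac{x-x_m}{\sqrt{2\delta}},\qquad\omega=x^1+\frac\delta\gamma\,x_q^1.$$
Compute $z=Ru$ and $z'=Rv$ with the current $C$ and $w$. Then update
$$C\leftarrow C+\tfrac12\big(z\bar u^\top+z'\bar v^\top\big),\qquad w\leftarrow w+\omega,$$
and return to line 2.

The vectors $\bar u$ and $\bar v$ are multiples of $q-m$ and $p-m$. Hence $Az=A\bar u-AC(u^0/w)$ is known, as is $Az'$, and $AC$ remains known after the update. Lemma B.2 shows that line 2 is well defined and that $\delta>0$ in line 5.

## Appendix B: Proofs

Write $h(p,q)=\|\sqrt p-\sqrt q\|_2^2$. We use the standard facts that $\sqrt h$ is a metric and that $h(p,q)\le\mathrm{KL}(p\|q)$. For a weight vector $w$, write $\|a\|_w^2=\sum_ya(y)^2/w(y)$, with $0/0=0$.

### B.1 Additional Lemmas

**Lemma B.1.** For every policy $\mu$,
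$$\mu^\top A\pi_\alpha=\alpha\big[\mathrm{KL}(\mu\|\rho)-\mathrm{KL}(\mu\|\pi_\alpha)-\mathrm{KL}(\pi_\alpha\|\rho)\big].\tag{8}$$

*Proof.* We have $\ln(\pi_\alpha/\rho)=A\pi_\alpha/\alpha+c$ for a constant $c$. Averaging under $\pi_\alpha$ and using skew-symmetry gives $c=\mathrm{KL}(\pi_\alpha\|\rho)$. Averaging under $\mu$ gives (8). ∎

**Lemma B.2 (One trial).** Line 2 is well defined, and every trial satisfies
$$(1+\eta\alpha)\,\mathrm{KL}(\pi_\alpha\|q)\le\mathrm{KL}(\pi_\alpha\|m)-\delta+\gamma,\tag{9}$$
$$\gamma\ge0,\qquad h(q,m)\le(\sqrt\gamma+\sqrt\delta)^2,\tag{10}$$
$$\gamma\le\eta\,\big(R(x_q-x_m)\big)^\top A\,R(x-x_m).\tag{11}$$
A trial with $\delta=0$ is accepted.

*Proof.* The set $X$ is compact and convex, and $F$ is continuous and strictly convex. So the maximizer of (5) is unique and depends continuously on $(x,\eta)$. Brouwer's theorem gives a fixed point. If $x\ne x'$ were two fixed points, then
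$$0<\hat\Phi_x(x)-\hat\Phi_x(x')+\hat\Phi_{x'}(x')-\hat\Phi_{x'}(x)=\eta\hat A(x-x',x-x')=0,$$
which is impossible. Uniqueness and compactness make $x(\eta)$ continuous on $[0,\lambda]$. Since $x(0)=x_m$ and $F(x_m)=0$, the intermediate value theorem supplies the stepsize in line 2.

Convexity of $f_y$ and $x^0\le w$ give, in each coordinate,
$$f_y(w+x^1)-f_y(w)\ge f_y(x^0+x^1)-f_y(x^0).$$
Therefore $\delta\ge\mathrm{KL}(p\|m)$, and hence $\gamma\ge\mathrm{KL}(p\|q)$. The triangle inequality for $\sqrt h$ now gives (10). For the split $x_q$, the displayed inequality is an equality, so $F(x_q)=\mathrm{KL}(q\|m)$.

Let $\Phi$ be the objective in (1) with $g=Ap$. The closed form of $q$ shows that
$$\Phi(\mu)=\Phi(q)-(1+\eta\alpha)\,\mathrm{KL}(\mu\|q).\tag{12}$$
On the other hand, skew-symmetry and (8) with $\mu=p$ give
$$\Phi(\pi_\alpha)-\Phi(p)=\eta\alpha\,\mathrm{KL}(p\|\pi_\alpha)-\mathrm{KL}(\pi_\alpha\|m)+\mathrm{KL}(p\|m).$$
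Substituting (12) on the left and dropping the first term on the right proves (9).

Next define
$$\tilde\Phi(x')=\eta\langle Ap,\bar x'\rangle-\eta\alpha\,\mathrm{KL}(\bar x'\|\rho)-F(x').$$
By (12), $\tilde\Phi(x_q)-\tilde\Phi(x)=\gamma$. By (4),
$$\tilde\Phi(x')=\hat\Phi_x(x')+\eta\,(Rx')^\top A\,R(x-x_m).$$
Since $x$ maximizes $\hat\Phi_x$, we get $\gamma\le\eta\,(R(x_q-x))^\top A\,R(x-x_m)$. Skew-symmetry allows us to replace $x_q-x$ by $x_q-x_m$, which proves (11).

Finally, $\delta=0$ forces $x=x_m$, and then (11) gives $\gamma=0$. ∎

From now on, assume $\kappa\ge\max\{1,\mathrm{KL}(\pi_\alpha\|\rho)\}$. Let $\eta_i,\delta_i$ belong to the accepted trial of iteration $i$, and put
$$D_i=\mathrm{KL}(\pi_\alpha\|\pi_i),\qquad s_i=\sum_{j=1}^Ma_j\,\mathrm{KL}(m_i\|\pi_{i-j}).$$

**Lemma B.3 (Accepted trials).** Suppose that $t\ge0$ iterations have been completed. Then
$$D_i\le\kappa e^{-i/M}\quad(0\le i\le t),\qquad\sum_{i=1}^t\Big(\frac{\delta_i}2+s_i\Big)\le B\kappa,\qquad s_{t+1}\le\kappa.$$

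*Proof.* By (2), the difference $\sum_ja_j\mathrm{KL}(\mu\|\pi_{i-j})-\mathrm{KL}(\mu\|m_i)$ does not depend on $\mu$. Evaluating it at $m_i$ and at $\pi_\alpha$ gives
$$\mathrm{KL}(\pi_\alpha\|m_i)+s_i=\sum_ja_jD_{i-j}.\tag{13}$$
Together with (9) and the acceptance test, this yields
$$(1+\eta_i\alpha)D_i+\frac{\delta_i}2+s_i\le\sum_ja_jD_{i-j}.\tag{14}$$
By induction, $D_i\le\kappa$ for all $i\le t$. Then (13) gives $s_{t+1}\le\kappa$. Summing (14) and telescoping for each $j$ gives
$$\sum_{i=1}^t\Big(\frac{\delta_i}2+s_i\Big)\le\sum_ja_j\sum_{i=1}^t(D_{i-j}-D_i)\le\kappa\sum_jja_j=B\kappa.$$

If $\eta_i<\lambda$, then $\delta_i/2=r/2=\lambda\alpha\kappa\ge\lambda\alpha D_i$. So in either case (14) implies
$$(1+\lambda\alpha)D_i\le\sum_ja_jD_{i-j}.$$
Since $e^\theta\le1+2\theta$ on $[0,1]$, we have $\sum_ja_je^{j/M}\le1+2B/M=1+\lambda\alpha$. The bound $D_i\le\kappa e^{-i/M}$ holds for $i\le0$, and now follows for all $i\le t$ by induction. ∎

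**Lemma B.4 (One measure covers all magnets).** If $t\ge0$ iterations have been completed, then
$$\Big\|\max_{1\le i\le t+1}m_i\Big\|_1\le225\,B^2\kappa.$$

*Proof.* For a response $y$, put $g_i=\sqrt{\pi_i(y)}-\sqrt{\pi_\alpha(y)}$ and
$$E(y)=\sum_{i\le t}\sum_{j=1}^Ma_j(g_i-g_{i-j})^2.$$
The terms with $i\le0$ vanish. For an accepted trial, (10) gives $h(\pi_i,m_i)\le3\delta_i$. We also have $h(\pi_i,\pi_{i-j})\le2h(\pi_i,m_i)+2h(m_i,\pi_{i-j})$. Hence, by Lemma B.3,
$$\sum_yE(y)\le\sum_{i=1}^t(6\delta_i+2s_i)\le12B\kappa.\tag{15}$$

Choose $\ell$ with $M/4<2^\ell\le M/2$, so that $\ell\le1.5B$. Fix $0\le\tau\le t$. For $0\le k\le\ell$, let $\bar g_k$ be the average of $g_i$ over the $2^k$ indices
$$I_k=\{\tau-2^{k+1}+2,\dots,\tau-2^k+1\}.$$
Then $\bar g_0=g_\tau$. If $k<\ell$, $i\in I_k$ and $i'\in I_{k+1}$, then $1\le i-i'\le3\cdot2^k-1\le M$, so $a_{i-i'}\ge1/(9\cdot4^k)$. By Jensen's inequality,
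$$(\bar g_k-\bar g_{k+1})^2\le\frac1{2\cdot4^k}\sum_{i\in I_k,\,i'\in I_{k+1}}(g_i-g_{i'})^2\le\frac92\sum_{i\in I_k,\,i'\in I_{k+1}}a_{i-i'}(g_i-g_{i'})^2.$$
Different values of $k$ involve different pairs $(i,i')$. Cauchy–Schwarz therefore gives
$$g_\tau^2\le2\bar g_\ell^2+2\ell\sum_{k<\ell}(\bar g_k-\bar g_{k+1})^2\le\frac8M\sum_{-M<i\le t}g_i^2+9\ell E(y).$$

The right side does not depend on $\tau$. Moreover, $\sum_yg_i^2\le D_i$, and Lemma B.3 gives $\sum_{-M<i\le t}D_i\le2M\kappa$. Summing over $y$ and using (15) and $B\ge2$, we obtain
$$\Big\|\max_{0\le\tau\le t}\big|\sqrt{\pi_\tau}-\sqrt{\pi_\alpha}\big|\Big\|_2^2\le16\kappa+162B^2\kappa\le169B^2\kappa.$$

Finally, $a_1=\frac12$ gives $h(m_i,\pi_{i-1})\le2s_i$, so $\sum_{i=1}^{t+1}h(m_i,\pi_{i-1})\le2(B+1)\kappa$. By the triangle inequality,
$$\Big\|\max_{1\le i\le t+1}\sqrt{m_i}\Big\|_2\le1+13B\sqrt\kappa+\sqrt{2(B+1)\kappa}\le15B\sqrt\kappa.\qquad∎$$

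**Lemma B.5 (Rejected trials).** Let $z_k,z_k',\omega_k$ be the vectors in the $k$-th rejection of the whole run. Then
$$z_k^\top Az_k'\ge\frac1{12\lambda},\qquad\|\omega_k\|_1\le14r.$$
Immediately after the $K$-th rejection,
$$\sum_{k=1}^K\big(z_kz_k^\top+z_k'z_k'^\top\big)\preceq2\operatorname{diag}(w).\tag{16}$$

*Proof.* By (11) and the scaling in line 5, $z^\top Az'\ge1/(8\sqrt2\,\eta)\ge1/(12\lambda)$.

*Sizes of the directions.* Consider one rejection, with $w$ taken before the update. For a pair $g$ whose second component is supported on the support of $\omega$, define
$$N(g)^2=\|g^0\|_w^2+\|g^1\|_\omega^2.$$
We claim that $N(u)\le1$ and $N(v)\le1$.

We have $f_y''\ge1/w(y)$ on $(0,w(y)]$ and $f_y'(w(y))\ge\ln2>\frac12$. So (3) gives
$$\|x^0-m\|_w^2+\|x^1\|_1\le2\delta.\tag{17}$$
Since $\omega\ge x^1$, we have $\|x^1\|_\omega^2\le\|x^1\|_1$. This proves $N(v)\le1$.

In a rejection $\delta<2\gamma$, so (10) gives $h(q,m)\le6\gamma$. The coordinatewise inequalities
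$$\frac{(\min(q,w)-m)^2}w\le4(\sqrt q-\sqrt m)^2,\qquad(q-w)_+\le(q-2m)_+\le2(\sqrt q-\sqrt m)^2$$
then give $\|x_q^0-m\|_w^2\le24\gamma$ and $\|x_q^1\|_1\le12\gamma$. Since $\omega\ge(\delta/\gamma)x_q^1$,
$$N(x_q-x_m)^2\le24\gamma+\frac{12\gamma^2}\delta\le\frac{60\gamma^2}\delta.$$
This proves $N(u)\le1$. With (17), we also get $\|\omega\|_1\le2\delta+12\delta\le14r$.

*The potential.* Fix $\xi\in\mathbb R^{\mathcal Y}$, and set
$$c=C^\top\xi,\qquad V=2\langle\xi,c\rangle-\|c\|_w^2.$$
Initially $V=0$, and at all times $V\le\sum_yw(y)\xi(y)^2$. Increasing $w$ in line 1 cannot decrease $V$.

At a rejection, put $a=\langle z,\xi\rangle$, $b=\langle z',\xi\rangle$ and $g=(au+bv)/2$. The update replaces $c$ by $c+\bar g$ and $w$ by $w+\omega$. Cauchy–Schwarz in each coordinate gives
$$\|c+g^0+g^1\|_{w+\omega}^2\le\|c+g^0\|_w^2+\|g^1\|_\omega^2.$$
Hence $V$ increases by at least
$$2\langle\xi,\bar g\rangle-2\langle c,g^0/w\rangle-N(g)^2=2\langle\xi,Rg\rangle-N(g)^2\ge a^2+b^2-\frac{(|a|+|b|)^2}4\ge\frac{a^2+b^2}2.$$
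Summing over the rejections proves (16), because $\xi$ was arbitrary. ∎

### B.2 Proof of Lemma 3.1

Fix $w\in\Delta$ and write $W=\operatorname{diag}(w)$. The sum of the $k$ largest singular values is a norm, and it is invariant under transposition. For any margin matrix $A'$, the matrix $W^{1/2}A'W^{1/2}$ has Frobenius norm at most $\frac12$, so this sum is at most $\sqrt k/2$. By convexity, it remains to prove the bound $1+\ln k$ for a single transitive rater $Q$.

Its margin matrix is $(Q-Q^\top)/2$, and $Q=\int_0^1\mathbf 1[Q>\theta]\,d\theta$. By transitivity, each integrand has the form
$$Z(y,y')=\mathbf 1[f(y)>g(y')],$$
where $f(y)$ is the integer rank of $y$ and $g(y')\in\mathbb Z+\frac12$. It suffices to show that $\sigma_j(W^{1/2}ZW^{1/2})\le1/j$ for every $j$.

Let $\nu$ be the measure that puts mass $w(y)$ at each of $f(y)$ and $g(y)$, for every $y$. It has total mass 2. Its quantiles give at most $j-1$ thresholds such that each open interval of their complement has mass at most $2/j$. Let $\tilde f(y)$ be the largest threshold not exceeding $f(y)$, or $-\infty$ if there is none. The matrix
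$$\tilde Z(y,y')=\mathbf 1[\tilde f(y)\ge g(y')]$$
has at most $j-1$ distinct nonzero rows, so its rank is at most $j-1$.

The entries of $Z-\tilde Z$ are $\mathbf 1[\tilde f(y)<g(y')<f(y)]$. They vanish unless $f(y)$ and $g(y')$ lie in the same open interval $I$. Thus $Z-\tilde Z$ consists of blocks with disjoint rows and disjoint columns. The weighted block for $I$ has operator norm at most
$$\sqrt{w\{f\in I\}\,w\{g\in I\}}\le\nu(I)/2\le1/j.$$
So $W^{1/2}ZW^{1/2}$ is within $1/j$ in operator norm of a matrix of rank at most $j-1$. ∎

### B.3 Proof of Theorem 3.2

Let $K=\lceil BM\rceil$, and suppose that a $K$-th rejection occurs after $t$ completed iterations. By induction over the updates, the capacity just after that rejection satisfies
$$w\le2\max_{1\le i\le t+1}m_i+\sum_{k\le K}\omega_k.$$
Since $Kr\ge4B^2\kappa$, Lemmas B.4 and B.5 give
$$\|w\|_1\le450B^2\kappa+14Kr\le127Kr.$$

Put $W=\operatorname{diag}(w)$. Let $Z$ and $Z'$ be the matrices with columns $W^{-1/2}z_k$ and $W^{-1/2}z_k'$ for $k\le K$. By (16), both have operator norm at most $\sqrt2$. So $Z'Z^\top$ has rank at most $K$ and operator norm at most 2. Lemma B.5 and von Neumann's trace inequality give
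$$\frac K{12\lambda}\le\sum_{k\le K}z_k^\top Az_k'=\operatorname{tr}\big(W^{1/2}AW^{1/2}Z'Z^\top\big)\le2\|w\|_1\varphi_A(K)\le254Kr\,\varphi_A(K).$$
Substituting $\lambda r=8B^2\kappa/(\alpha M^2)$ yields $\alpha M^2\le24384\,\kappa B^2\varphi_A(K)$. This contradicts (6).

There are therefore fewer than $BM$ rejections in total, and every iteration terminates. Each iteration uses two rounds, plus two for each of its rejections. This gives the round count, and Lemma B.3 gives the convergence bound.

For $A\in\mathcal A_\zeta$, Lemma 3.1 shows that (6) holds whenever
$$M^2\ge c_0\,\frac\kappa\alpha\big(\ln^3M+\zeta\sqrt M\ln^{5/2}M\big),$$
where $c_0$ is a large absolute constant. A sufficiently large multiple of the expression in (7) satisfies this inequality. ∎

### B.4 Proof of Theorem 3.3

**(a)** Since $A\pi^*\le0$, we have $\pi^{*\top}A\pi_\alpha\ge0$. Then (8) gives
$$\mathrm{KL}(\pi_\alpha\|\rho)\le\mathrm{KL}(\pi^*\|\rho)\le\kappa.\tag{18}$$
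So Theorem 3.2 applies, and the choice of $t$ gives $D_t\le\varepsilon^2/2$. If $\mathrm{KL}(\mu\|\rho)\le\kappa$, then (8) and Pinsker's inequality give
$$\mu^\top A\pi_t\le\mu^\top A\pi_\alpha+\tfrac12\|\pi_t-\pi_\alpha\|_1\le\alpha\kappa+\sqrt{D_t/2}\le\varepsilon.$$
The number of rounds is at most $2t+2BM=O(M\ln(\kappa/\varepsilon))$. Inserting $\kappa/\alpha=2\kappa^2/\varepsilon$ into (7) gives the stated bound. Every policy satisfies $\mathrm{KL}(\mu\|\rho)\le L$, which proves the last claim.

**(b)** The bounds in (a) grow geometrically as $\varepsilon$ is halved. The total cost of all runs up to accuracy $\varepsilon$ therefore has the same order as the bound for the last run. Solving for $\varepsilon$ gives the stated rate.

By (8), $\operatorname{Gap}(\pi_\alpha)\le\alpha L$. So every limit point of $\pi_\alpha$ as $\alpha\to0$ is an NE, and (18) forces it to equal $\pi^*$. The output of each run is within $\varepsilon$ of its $\pi_\alpha$ in $\ell_1$, so the outputs also converge to $\pi^*$. ∎

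### B.5 Proof of Theorem 4.1

A *skew Gaussian matrix* is a skew-symmetric matrix with independent $\mathcal N(0,1)$ entries above the diagonal. Its law is invariant under orthogonal conjugation. Almost surely, it is invertible in even dimension and has a one-dimensional kernel in odd dimension. The next lemma uses the fact that a short sequence of queries behaves almost identically in the two cases.

**Lemma B.6.** Let $d=52N$, and let $G$ be a $d\times d$ skew Gaussian matrix. Suppose that $x_1,\dots,x_N$ are chosen adaptively, each from the earlier products $Gx_s$. With probability at least $0.82$,
$$\operatorname{dist}\big(e_1,\operatorname{span}\{Gx_1,\dots,Gx_N\}\big)\ge\frac{0.1}{\sqrt d}.$$

*Proof.* By Gram–Schmidt and padding, we may assume that the queries are orthonormal vectors $v_1,\dots,v_N$. Write $g_t$ for the answers. By orthogonal invariance and induction, the compression of $G$ to $\{v_1,\dots,v_{t-1}\}^\perp$ is skew Gaussian conditionally on the past. Therefore
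$$g_t=-\sum_{s<t}\langle g_s,v_t\rangle v_s+\text{a standard Gaussian vector in }\{v_1,\dots,v_t\}^\perp.\tag{19}$$
Let $U_t=\operatorname{span}\{e_1,v_1,\dots,v_t,g_1,\dots,g_{t-1}\}$ and $k_t=d-\dim U_t\ge50N$. Conditionally on the past, the component of $g_t$ in $U_t^\perp$ has a uniform direction and a $\chi_{k_t}$ length. The direction, the length and the component in $U_t$ are independent.

We now simulate the answers using a skew Gaussian matrix $G'$ of dimension $d+1$. Maintain a linear isometry $J$ from the subspace seen so far into $\mathbb R^{d+1}$, starting with $Je_1=e_1$. Given $v_t$, extend $J$ to $U_t$ and write
$$G'Jv_t=Ja+b,\qquad a\in U_t,\quad b\perp JU_t.$$
Draw a uniform unit vector $e\in U_t^\perp$, answer $g_t=a+\|b\|_2\,e$, and extend $J$ by $Je=b/\|b\|_2$. Then $Jg_t=G'Jv_t$.

Apply (19) to $G'$. It shows that the simulated answer has the same conditional law as the true one, except that its $\chi_{k_t}$ length is replaced by a $\chi_{k_t+1}$ length. With $\psi$ the digamma function,
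$$\mathrm{KL}(\chi_k\|\chi_{k+1})+\mathrm{KL}(\chi_{k+1}\|\chi_k)=\tfrac12\big[\psi(\tfrac{k+1}2)-\psi(\tfrac k2)\big]\le\tfrac12\big[\psi(\tfrac k2+1)-\psi(\tfrac k2)\big]=\frac1k.$$
By the chain rule, the two transcript laws have KL divergence at most $1/50$. Their total variation distance is thus at most $0.1$.

In the simulation,
$$\operatorname{dist}(e_1,\operatorname{span}\{g_t\})\ge\operatorname{dist}(e_1,\operatorname{range}G')=|\xi_1|,$$
where $\xi$ is a unit kernel vector of $G'$ with a random sign. This vector is uniform on the sphere in $\mathbb R^{d+1}$, so $\xi_1$ has density at most $\sqrt{d/(2\pi)}$. Hence $|\xi_1|<0.1/\sqrt d$ with probability at most $0.08$. Adding the total variation distance proves the lemma. ∎

We also use Krivine's form of Grothendieck's inequality (Krivine, 1979; see Alon and Naor, 2006). For finitely many vectors $u_y,v_y$ in the Euclidean unit ball, there are random signs $\xi_y,\xi'_y$ with
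$$\mathbb E[\xi_y\xi'_{y'}]=\tfrac2\pi\ln(1+\sqrt2)\,\langle u_y,v_{y'}\rangle\quad\text{for all }y,y'.$$
The constant exceeds $\frac12$, and mixing with independent signs reduces it to exactly $\frac12$.

**Lemma B.7.** For vectors $u_y,v_y$ in the unit ball, the matrix $\frac1{16}\big(\langle u_y,v_{y'}\rangle-\langle u_{y'},v_y\rangle\big)$ is the margin matrix of a mixture of strict rankings.

*Proof.* Draw signs as above with constant $\frac12$, and place $y$ at the corner $(\xi_y,\xi'_y)$ of a square. Rank the corners counterclockwise, best first, starting from a uniformly random corner. Order the responses within each corner uniformly at random.

Given the signs, a response beats one at the next corner with probability $\frac34$. It beats one at the same or the opposite corner with probability $\frac12$. In every case its margin is $\frac18(\xi_y\xi'_{y'}-\xi_{y'}\xi'_y)$. Taking expectations completes the proof. ∎

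*Proof of Theorem 4.1.* **The instance.** Let $d=52(T+1)$, let $G$ be a $d\times d$ skew Gaussian matrix, and put $b=e_1/(20\sqrt d)$. Give each response a label $(i,a)\in\{1,\dots,d\}\times\{\pm1\}$, using every label at least once. Define the skew-symmetric matrix
$$H\big((i,a),(j,a')\big)=aa'G_{ij}-ab_i+a'b_j,$$
and set
$$A=\beta H,\qquad\beta=\max\Big\{\frac1{32\sqrt d},\ \frac\zeta{8\sqrt{\ln d}}\Big\}.$$

Let $\mathcal E$ be the event that every column of $G$ has norm at most $2\sqrt d$ and every entry has absolute value at most $3\sqrt{\ln d}$. Gaussian tail bounds give $\Pr(\mathcal E^c)\le de^{-d/2}+d^{-5/2}\le0.01$. On $\mathcal E$, both choices of $\beta$ give $A\in\mathcal A_\zeta$:

- Apply Lemma B.7 with $u_{(i,a)}=ae_i$ and $v_{(i,a)}=(aGe_i/2-b)/(2\sqrt d)$. It shows that $H/(32\sqrt d)$ comes from a mixture of strict rankings, and $\mathcal A_0\subseteq\mathcal A_\zeta$.
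- The matrix $H/(8\sqrt{\ln d})$ has entries in $[-\frac12,\frac12]$. Assign it to a fraction $\zeta$ of the raters and make the others indifferent.

**Small gap implies small residual.** Let $x^*=G^{-1}b$. Write the first row of $G$ as $(0,g^\top)$, and let $\xi$ be a unit kernel vector of the lower right $(d-1)\times(d-1)$ block, chosen independently of $g$. Then
$$G^{-1}e_1=(0,\xi)/\langle g,\xi\rangle,\qquad\langle g,\xi\rangle\sim\mathcal N(0,1).$$
With probability at least $0.92$, we therefore have $\|G^{-1}e_1\|_2\le10$, and hence $\|x^*\|_1\le\frac12$.

For a policy $\pi$, let $x_i$ be its mass on the label $(i,+1)$ minus its mass on $(i,-1)$. Then
$$(H\pi)(i,a)=a\,(Gx-b)_i+\langle b,x\rangle.\tag{20}$$
Skew-symmetry gives $\langle b,x\rangle=-\langle x^*,Gx-b\rangle$. So whenever $\|x^*\|_1\le\frac12$,
$$\operatorname{Gap}(\pi)=\beta\big(\|Gx-b\|_\infty+\langle b,x\rangle\big)\ge\frac\beta2\|Gx-b\|_\infty\ge\frac\beta{2\sqrt d}\|Gx-b\|_2.\tag{21}$$

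**The residual is large.** Fix the algorithm's random seed. Define its behavior arbitrarily on transcripts that no matrix in $\mathcal A_\zeta$ produces. By (20), each round can be answered with one product by $G$. Append one more product for the vector $x$ of the output policy. Lemma B.6 with $N=T+1$ shows that, with probability at least $0.82$,
$$\|Gx-b\|_2\ge\frac{0.1}{\sqrt d}\|b\|_2=\frac1{200d}.$$

By (21) and a union bound, with probability at least $0.73$ over $G$ and the seed, the event $\mathcal E$ holds and
$$\operatorname{Gap}(\pi)\ge\frac\beta{400\,d^{3/2}}.$$
Hence there is a fixed $G\in\mathcal E$ for which this inequality holds with probability at least $2/3$ over the seed. Substituting the values of $\beta$ and $d$ completes the proof. ∎
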